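# Worst-case fractional moments and the Lipschitz constant of deep neural networks at initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Initialization rules for deep networks are derived by following one input through the layers. We determine what these rules do to the worst input, for fully connected Gaussian networks of any fixed width $d\ge2$ and growing depth $k$. Suppose the variance preserves the moment of order $s>0$. We prove that the largest output over the unit sphere then has a bounded $s$-th moment. The $s$-th moment of the global Lipschitz constant is bounded for ReLU and linear activations, but has exact order $k$ for every Leaky ReLU slope, every width and every $s$. We also prove that the log-normal law of a single input fails for the Lipschitz constant of a Leaky ReLU network. Its logarithm, centered and divided by $\sqrt k$, converges to a Gaussian variable plus an independent Maxwell variable. In particular, the steepest slope of the network exceeds the slope at any fixed input by a factor $\exp(\Theta(\sqrt k))$ in probability.

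## 1 Introduction

The weights of a deep network are usually drawn at random, with a variance chosen so that a signal keeps its size from layer to layer. The rules of LeCun et al. (1998) and He et al. (2015) hold the second moment of the output fixed. Gürbüzbalaban and Hu (2021) found, for ReLU-type activations and every width, the Gaussian variance that holds a fractional moment fixed. They also showed that the norm of the output is asymptotically log-normal.

These statements concern one input, chosen before the weights. A network, however, is sampled once and must then serve all inputs. Whether its gradients are controlled everywhere is a question about its global Lipschitz constant. A network of width $d$ and depth $k$ has $2^{kd}$ candidate activation patterns. A union bound over them loses a factor exponential in $k$, and so does the product of the layer norms. We ask whether a moment-preserving initialization also preserves that moment in the worst case, and whether the worst case is still log-normal.

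**Contributions.** We answer both questions at every fixed width.

- At the variance preserving the $s$-th moment, the largest output has a bounded $s$-th moment. So does the Lipschitz constant for ReLU and linear activations. For every slope strictly between these two, the $s$-th moment of the Lipschitz constant has exact order $k$ (Theorems 1 and 2).
- For those slopes, the logarithm of the Lipschitz constant has a non-Gaussian limit, which we identify up to one correlation parameter (Theorem 4).

Both effects have the same cause. Leaky ReLU layers are invertible. Orbits run forward approach one common direction, and orbits run backward approach another. An input can follow the backward orbit up to a layer $j$ and the forward orbit afterwards. The Jacobians along the two orbits grow at the same rate but fluctuate differently. The freedom to choose $j$ produces both the factor $k$ and the Maxwell variable.

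The main difficulty is to exclude all other inputs, since summing over all linear regions gives $k^{d-1}$ instead of $k$. We show that the other regions can, with high probability, be improved by switching a single neuron (Proposition 7).

**Related literature.** For a fixed input, log-normal limits were proved by Hanin and Nica (2020) when depth and width grow together, and by Gürbüzbalaban and Hu (2021) at fixed width. Kogler et al. (2026) treat Leaky ReLU networks with more general weights.

For the global Lipschitz constant of ReLU networks, the upper and lower bounds of Geuchen et al. (2023) differ by a factor exponential in the depth. Dirksen et al. (2025) obtain the sharp order $\sqrt{d_0\log(ek)}$ for scalar output and input dimension $d_0$, when the width is at least of order $d_0k^6\log(ek)$. Berlyand et al. (2026) use bounds uniform in the input to give sufficient conditions for the stability of random autoencoders. We know of no earlier limit law or sharp moment estimate for the Lipschitz constant of a nonlinear network at fixed width.

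Several of our tools are borrowed. Lemma 8 combines the sign-flipping argument of Wendel (1962) with the decoupling of signs and weights that Hanin and Nica (2020) use for one input. Polynomial bounds on the mean number of regions go back to Hanin and Rolnick (2019). Lemma 9 uses the rotation argument of Cohen and Newman (1984) and Newman (1986). Contraction of a fractional power of the angle is the method of Le Page (1982) for linear products.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf 1=(1,\dots,1)^T$. Positive constants $c,C$ may change from line to line and depend only on $a,d,s,\sigma$. Further notation is in Appendix A, and all proofs are in the appendices.

## 2 Preliminaries and Setting

**Networks and activation functions.** Let $\phi_a(z)=z$ for $z>0$ and $\phi_a(z)=az$ otherwise, applied coordinatewise. The slopes $a=0$, $0<a<1$ and $a=1$ give ReLU, Leaky (parametric) ReLU and linear activations. Fix $d\ge2$ and set
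$$z^{(t)}=W_tx^{(t-1)},\qquad x^{(t)}=\phi_a(z^{(t)}),\qquad F_k(x^{(0)})=x^{(k)}.$$

**Gaussian initialization.** We assume throughout:

- **(A1)** The entries of the $d\times d$ matrices $W_t$ are independent $\mathcal N(0,\sigma^2)$ variables.
- **(A2)** The biases are zero, as in the recursion above.

For a standard Gaussian vector $\zeta\in\mathbb R^d$, define
$$\bar\sigma_a(s,d)=\big(\mathbb E\|\phi_a(\zeta)\|^s\big)^{-1/s}.$$
This is the critical scale of Gürbüzbalaban and Hu. It gives $\mathbb E\|F_k(x)\|^s=\|x\|^s$, and $s=2$ is He initialization. For $a>0$, let $\mu_a(\sigma)$ and $s_a^2$ be the mean and variance of $\log(\sigma\|\phi_a(\zeta)\|)$.

**Worst-case quantities.** We study
$$H_k=\max_{\|x\|=1}\|F_k(x)\|,\qquad L_k=\sup_{x\ne y}\frac{\|F_k(x)-F_k(y)\|}{\|x-y\|}\ \ge H_k .$$

**Patterns and vertices.** A *neuron* is a pair $\nu=(t,i)$ with $1\le t\le k$ and $1\le i\le d$. A *pattern* $\epsilon$ assigns a sign $\epsilon_\nu$ to each neuron. Let $D(y)$ be the diagonal matrix with entry $1$ where $y_i>0$ and $a$ elsewhere, and put $D_t=D(\epsilon_{t,\cdot})$. Define
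$$J_\epsilon=D_kW_k\cdots D_1W_1,\qquad \ell^\epsilon_{(t,i)}(x)=(W_tD_{t-1}\cdots D_1W_1x)_i .$$
The pattern is *realized* if the cone $R_\epsilon=\{x:\epsilon_\nu\ell^\epsilon_\nu(x)>0\text{ for all }\nu\}$ is nonempty. On its closure, the pre-activations are the $\ell^\epsilon_\nu$ and $F_k=J_\epsilon$. Almost every input lies in such a cone, or has a neighborhood on which $F_k=0$. Hence
$$L_k=\max_{\epsilon\text{ realized}}\|J_\epsilon\|,\tag{2.1}$$
where an empty maximum is zero.

For a set $\mathcal I$ of $d-1$ neurons, call $(\epsilon,\mathcal I)$ a *vertex* if some $x$ satisfies $\ell^\epsilon_\nu(x)=0$ on $\mathcal I$ and $\epsilon_\nu\ell^\epsilon_\nu(x)>0$ off $\mathcal I$. The *span* of $\mathcal I$ is its last layer minus its first.

Suppose $a>0$. Given the earlier layers, the forms of each layer are independent nondegenerate Gaussian vectors. So almost surely, for each $\epsilon$, any $d$ of the forms $\ell^\epsilon_\nu$ are linearly independent. It follows that $\epsilon$ is realized exactly when it has a vertex. Its vertices are then the extreme rays of the pointed cone $\overline{R_\epsilon}$.

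## 3 ReLU Activation

For ReLU, the critical variance controls all inputs at once.

**Theorem 1. (Worst-case moments for ReLU)** *Let $a=0$, $s>0$ and $\sigma=\bar\sigma_0(s,d)$. For all $k\ge1$,*
$$1\le\mathbb EH_k^s\le\mathbb EL_k^s\le C .$$

The reason is that a region cannot be subdivided after a layer with only one active neuron. This mechanism is absent when $a>0$.

## 4 Parametric ReLU and Linear Activations

**Theorem 2. (Worst-case moments for positive slopes)** *Let $0<a\le1$, $s>0$ and $\sigma=\bar\sigma_a(s,d)$. For all $k\ge1$:*

*(i) $1\le\mathbb EH_k^s\le C$. If $a=1$, the same holds for $L_k=H_k$.*

*(ii) If $a<1$, then*
$$c\,k\le\mathbb EL_k^s\le C\,k .$$

Thus no choice of variance keeps the $s$-th moment of the Lipschitz constant of a Leaky ReLU network between two positive constants for all depths. The threshold between decay and growth is nevertheless the same as for one input.

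**Corollary 3. (The critical variance is global)** *For $0\le a\le1$ and $s>0$, $\mathbb EL_k^s$ decays exponentially if $\sigma<\bar\sigma_a(s,d)$ and grows exponentially if $\sigma>\bar\sigma_a(s,d)$. For $a>0$ and every $\sigma$, $k^{-1}\log L_k\to\mu_a(\sigma)$ almost surely.*

The fluctuations around this rate differ from those of a single input.

**Theorem 4. (Limit law of the Lipschitz constant)** *Let $0<a<1$. There is $\varrho=\varrho(a,d)\in(-1,1)$ such that, for every $\sigma>0$, as $k\to\infty$,*
$$\frac{\log L_k-k\mu_a(\sigma)}{s_a\sqrt k}\ \Rightarrow\ \sqrt{\frac{1+\varrho}2}\;Z_0+\sqrt{\frac{1-\varrho}2}\;\sqrt{Z_1^2+Z_2^2+Z_3^2},$$
*where $Z_0,\dots,Z_3$ are independent standard Gaussian variables. For every fixed $x\ne0$,*
$$\frac1{s_a\sqrt k}\log\frac{L_k}{\|\nabla F_k(x)\|}\ \Rightarrow\ \sqrt{2(1-\varrho)}\;|Z_0| .$$

**Remark 5. (Last passage percolation)** The first limit arises as $\max_{0\le u\le1}(B^-_u+B^+_1-B^+_u)$ for two Brownian motions with correlation $\varrho$. For independent motions, this is the law of the top eigenvalue of a $2\times2$ GUE matrix (Baryshnikov, 2001; Gravner et al., 2001). Exactly two motions appear, whatever the width.

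**Remark 6. (Sampling misses the steepest region)** By Lemma 11(ii) and a union bound, the largest Jacobian norm among $N$ fixed inputs exceeds that of one input by a factor $O_{\mathbb P}(N^C)$. Any sample of size $e^{o(\sqrt k)}$, chosen independently of the weights, therefore underestimates $L_k$ by a factor $\exp(\Theta(\sqrt k))$ in probability.

The upper bounds on $L_k$ in both theorems rest on the next result. Fix a matrix position $(\alpha,\beta)$. Call a realized pattern *optimal* if it maximizes $|(J_\epsilon)_{\alpha\beta}|$ among realized patterns.

**Proposition 7. (Optimal vertices have a short span)** *Let $0<a<1$ and $s\ge0$, with $\sigma=\bar\sigma_a(s,d)$ if $s>0$. For every $k$ and every set $\mathcal I$ of $d-1$ neurons with span $m$,*
$$\mathbb E\sum_\epsilon\mathbb 1\{\epsilon\text{ is optimal and }(\epsilon,\mathcal I)\text{ is a vertex}\}\,\|J_\epsilon\|^s\le C\exp(-m^c).$$

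## 5 Conclusion

A variance that preserves a fractional moment for one input preserves it, up to constants, for the largest output. For ReLU and linear activations it also controls the Lipschitz constant. For Leaky ReLU, the moment of the Lipschitz constant grows linearly in the depth, and its logarithm acquires a Maxwell component.

These are results for fixed width, Gaussian weights and zero biases. We have not tracked how the constants depend on the width. The parameter $\varrho$ is obtained as a limiting correlation, not in closed form.

## References

- Baryshnikov, Y. (2001). GUEs and queues. *Probab. Theory Related Fields* 119.
- Berlyand, L., Sarapin, R., Shmalo, Y., Slavin, V., and Sodin, S. (2026). Randomly initialized autoencoders: fixed points and edge-of-chaos. arXiv:2608.14638.
- Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.
- Cohen, J. E. and Newman, C. M. (1984). The stability of large random matrices and their products. *Ann. Probab.* 12.
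- Dirksen, S., Finke, P., Geuchen, P., Stöger, D., and Voigtlaender, F. (2025). Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, revised version.
- Geuchen, P., Stöger, D., Telaar, T., and Voigtlaender, F. (2023). Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.
- Gravner, J., Tracy, C. A., and Widom, H. (2001). Limit theorems for height fluctuations in a class of discrete space and time growth models. *J. Stat. Phys.* 102.
- Gürbüzbalaban, M. and Hu, Y. (2021). Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*. arXiv:2005.11878.
- Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376.
- Hanin, B. and Rolnick, D. (2019). Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*.
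- He, K., Zhang, X., Ren, S., and Sun, J. (2015). Delving deep into rectifiers. *ICCV*.
- Kogler, C., Schwarz, T., and Kittle, S. (2026). Optimal initialization in depth: Lyapunov initialization and limit theorems for deep Leaky ReLU networks. arXiv:2602.10949.
- LeCun, Y., Bottou, L., Orr, G. B., and Müller, K.-R. (1998). Efficient BackProp. In *Neural Networks: Tricks of the Trade*.
- Le Page, É. (1982). Théorèmes limites pour les produits de matrices aléatoires. *Lecture Notes in Math.* 928.
- Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103.
- Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.* 7.
- Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.

## A Notation

The supporting Lemmas 8–12 are proved in Appendix G, independently of the main results.

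**The linear model.** In the *linear model*, $\epsilon$ is uniform and independent of the weights. For $i<j$, define the block
$$P_{i,j}=W_jD_{j-1}\cdots D_{i+1}W_{i+1},$$
and let $P_{i,i}=I$. For $i\le j$,
$$\|J_\epsilon\|\le\|P_{j,k}\|\,\|P_{i,j}\|\,\|P_{0,i}\|.\tag{A.1}$$
In the linear model these factors are independent. For $i<j$, the law of $P_{i,j}$ is invariant under orthogonal maps on either side. Its singular frames can thus be taken Haar distributed and independent of its singular values.

If $\sigma=\bar\sigma_a(s,d)$, or if $s=0$, then
$$\mathbb E\|D_tW_tv\|^s=\|v\|^s.\tag{A.2}$$
For $a>0$ and unit $v$, bounding a matrix norm by the sum of its column norms then gives
$$1\le\mathbb E\|P_{i,j}v\|^s\le\mathbb E\|P_{i,j}\|^s\le C.\tag{A.3}$$

**Forward and backward chains.** Let $0<a<1$, so that $\phi_a^{-1}=\phi_{1/a}$. For independent matrices $M_t$ distributed as $W_1$ and a starting point $y_0\ne0$, the forward and backward chains are, respectively,
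$$y_t=\phi_a(M_ty_{t-1}),\qquad y_t=\phi_{1/a}(M_t^{-T}y_{t-1}).$$
In both cases put
$$K_n(y_0)=D(y_n)M_n\cdots D(y_1)M_1,$$
written $K_n^+$ or $K_n^-$ when the direction matters.

The forward chain *from layer $j$* uses $M_t=W_{j+t}$. Then $K_n^+$ is the Jacobian of the next $n$ layers. The backward chain from layer $j$ uses $M_t=W_{j+1-t}^T$. It recovers the pre-activations $y_t=z^{(j-t)}$ from $z^{(j)}$, where $z^{(0)}:=\phi_a^{-1}(x^{(0)})$. Along this orbit, $K_n^-=(P_{j-n,j}D_{j-n})^T$, with $D_0=D(z^{(0)})$.

**Two reference walks.** Fix a unit vector $g\perp\mathbf 1$. Use the forward chain from layer $0$ and the backward chain from layer $k$ to define
$$X_j=\log\|K_j^+(\mathbf 1)\mathbf 1/\sqrt d\|,\qquad Y_k-Y_{k-n}=\log\|K_n^-(\mathbf 1)g\|,\qquad Y_0=0 .$$
By Lemma 11(i), each is a random walk whose steps have mean $\mu_a(\sigma)$ and variance $s_a^2$. Step $t$ of $X$ is independent of the earlier layers. Step $t$ of $Y$ is independent of the later layers.

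**Pinned inputs.** For $1\le j\le k$, let $J^{(j)}$ be the Jacobian of $F_k$ at the input with $z^{(j)}=\mathbf 1$. Almost surely none of its pre-activations vanishes. With both chains started from layer $j$, we have $J^{(j)}D_0=K^+_{k-j}(\mathbf 1)K_j^-(\mathbf 1)^T$. Therefore
$$L_k\ge\|J^{(j)}\|\ge\|K^+_{k-j}(\mathbf 1)w\|\,\|K^-_j(\mathbf 1)\|,\tag{A.4}$$
where $w$ is a top right singular vector of $K_j^-(\mathbf 1)$. It depends only on layers $1,\dots,j$.

## B Proof of Theorem 1

The lower bound follows from one fixed input. By (2.1) and Lemma 8(i),
$$\mathbb EL_k^s\le\mathbb E\big[\mathcal N\,\|J_\epsilon\|^s\big]$$
in the linear model, where $\mathcal N$ counts the strict sign vectors taken by the forms $\ell_\nu^\epsilon$.

Let $\tau$ be the first layer in which $\epsilon$ has at most one positive sign, or $k$ if there is none. All later forms are multiples of one form of layer $\tau$. Hence $\mathcal N$ is at most the number of cells cut by $\tau d$ hyperplanes through the origin, which is at most $C\tau^{d-1}$.

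By (A.2),
$$\kappa:=\mathbb E\big[\|D_1W_1e_1\|^s;\ \text{layer 1 has at least two positive signs}\big]<1 .$$
Conditioning layer by layer on each column of the product gives $\mathbb E[\|J_\epsilon\|^s;\tau\ge t]\le C\kappa^{t-1}$. Thus $\mathbb EL_k^s\le C\sum_{t\ge1}t^{d-1}\kappa^{t-1}<\infty$. ∎

## C Proof of Theorem 2

**Part (i).** Again only the upper bound needs proof. On each realized cone, $\|F_k(x)\|$ is convex and $\|W_1x\|_1$ is linear. Their ratio is therefore maximized on an extreme ray. Let $x_{\mathcal I}$ span the common kernel of the forms indexed by $\mathcal I$. Lemma 8(ii) gives, in the linear model,
$$\mathbb EH_k^s\le C\sum_{\mathcal I}\mathbb E\left[\|W_1\|^s\,\frac{\|J_\epsilon x_{\mathcal I}\|^s}{\|W_1x_{\mathcal I}\|^s}\right].$$

Let $(t,i)$ be a neuron in the last layer of $\mathcal I$. By (A.2), the layers after $t$ integrate out. The terms with $t=1$ are bounded.

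For $t\ge2$, normalize $\|W_1x_{\mathcal I}\|=1$ and put $z=P_{1,t}D_1W_1x_{\mathcal I}$, so that $z_i=0$. Let $\lambda_1,\lambda_2$ be the top singular values of $P_{1,t}$, and $u$ its top left singular vector. The component of $z$ orthogonal to $u$ has norm at most $\lambda_2$. Since $z_i=0$, it has norm at least $|u_i|\,\|z\|$. So
$$\|z\|\le\min(\lambda_1,\lambda_2/|u_i|).$$
This bound is independent of $W_1$. By Lemma 9 and $\mathbb P(|u_i|\le\tau)\le C\tau$, its $s$-th moment is at most $Ce^{-ct}$. At most $Ct^{d-1}$ sets $\mathcal I$ end in layer $t$, so the sum is bounded.

**Part (ii), upper bound.** The norm of a matrix is at most $d$ times its largest entry. So $L_k\le d\|J_\epsilon\|$ for a pattern that is optimal for one of the $d^2$ positions. This pattern has a vertex. There are at most $Ck(m+1)^{d-1}$ sets $\mathcal I$ of span $m$, and Proposition 7 gives
$$\mathbb EL_k^s\le Ck\sum_{m\ge0}(m+1)^{d-1}e^{-m^c}\le Ck .$$

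**Part (ii), lower bound.** Put $T_j=\|J^{(j)}\|^s$. By (A.4) and Lemma 11(i), $\mathbb ET_j\ge1$. We claim that
$$\mathbb E\sqrt{T_jT_{j+n}}\le Ce^{-cn}.\tag{C.1}$$

Split both Jacobians at layers $j$ and $j+n$, and condition on the $n$ middle layers. The two left factors come from backward chains with known starting points. The two right factors come from forward chains with known starting points, and are independent of the left ones. All four have bounded $s$-th moments. By Cauchy–Schwarz, the left side of (C.1) is at most
$$C\,\mathbb E\big(\|K_n^+(\mathbf 1)\|\,\|K_n^-(\mathbf 1)\|\big)^{s/2},$$
where the two chains cross the same $n$ layers in opposite directions.

Let $X_n,Y_n$ be the reference walks of this subnetwork. Separate the events $e^{X_n}\le\tau\|K_n^+\|$ and $e^{Y_n}\le\tau\|K_n^-\|$. By (G.1) and Cauchy–Schwarz, the last expectation is at most
$$\tau^{-s}\,\mathbb Ee^{s(X_n+Y_n)/2}+C\tau^{1/2}.$$
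Lemma 12(ii), with $\tau=e^{-c'n}$ and $c'$ small, proves (C.1).

For nonnegative numbers, $\max_jT_j\ge\sum_jT_j-\sum_{j<j'}\min(T_j,T_{j'})$. Apply this to the multiples of a fixed integer $r$:
$$\mathbb EL_k^s\ge\lfloor k/r\rfloor\Big(1-C\sum_{i\ge1}e^{-cir}\Big).$$
For large $r$ the bracket exceeds $1/2$. Depths below $r$ are covered by $\mathbb EL_k^s\ge1$. ∎

## D Proof of Corollary 3

Multiplying all weights by $b>0$ multiplies $L_k$ by $b^k$. Theorems 1 and 2 therefore give
$$(\sigma/\bar\sigma_a(s,d))^{sk}\le\mathbb EL_k^s\le Ck\,(\sigma/\bar\sigma_a(s,d))^{sk},$$
which proves the first claim.

Markov's inequality and the Borel–Cantelli lemma give $\limsup k^{-1}\log L_k\le\log(\sigma/\bar\sigma_a(s,d))$ almost surely. For $a>0$, the right side tends to $\mu_a(\sigma)$ as $s\downarrow0$. The matching lower bound is the strong law of large numbers for one input. ∎

## E Proof of Theorem 4

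**Step 1: reduction to one switching time.** We show that, with probability tending to one,
$$\Big|\log L_k-\max_{1\le j\le k}(Y_j+X_k-X_j)\Big|\le(\log k)^C.\tag{E.1}$$

For the lower bound, apply Lemma 11(ii) to the two factors in (A.4). For the first, condition on layers up to $j$. For the second, condition on the later layers. Their logarithms differ from $X_k-X_j$ and $Y_j$ by at most $C\log k$, except with probability $O(k^{-2})$. Take a union bound over $j$.

For the upper bound, use Proposition 7 with $s=0$. There are at most $(kd)^{d-1}$ sets $\mathcal I$. So with probability tending to one, every vertex of an optimal pattern, for any matrix position, has span at most $m=(\log k)^{C_1}$, for a suitable $C_1$.

Consider a set $\mathcal I$ with first layer $i$ and last layer $j\le i+m$. Let $\mathcal Z_{\mathcal I}$ be the set of unit pre-activations at layer $i$ whose orbit vanishes on $\mathcal I$. It depends only on $W_{i+1},\dots,W_j$. Each element corresponds to $2^{d-1}$ vertices, so Lemma 8(ii) gives $\mathbb E|\mathcal Z_{\mathcal I}|=2$.

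Outside layers $i,\dots,j$, the pattern of such a vertex is that of its backward and forward chains. Apply Lemma 11(ii) to each element of $\mathcal Z_{\mathcal I}$, once given $W_1,\dots,W_j$ and once given $W_{i+1},\dots,W_k$. Except with probability $O(k^{-d})$, all these vertices satisfy
$$\log\|P_{j,k}\|\le X_k-X_j+C\log k,\qquad\log\|P_{0,i}\|\le Y_i+C\log k .$$
Take a union bound over $\mathcal I$. With probability tending to one, we also have $\log\|W_t\|\le C\log k$ and $|Y_t-Y_{t-1}|\le C\log k$ for every $t\le k$. Now (A.1) gives
$$\log\|J_\epsilon\|\le Y_j+X_k-X_j+Cm\log k .$$
Since $L_k\le d\|J_\epsilon\|$ for some optimal pattern, (E.1) follows.

**Step 2: joint convergence of the walks.** Cut the layers into blocks of a fixed length $n$. Let $(X^{[r]},Y^{[r]})$ be the pair $(X_n,Y_n)$ computed from block $r$ alone. These pairs are i.i.d. Call their correlation $\varrho_n$.

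The errors $X_{rn}-X_{(r-1)n}-X^{[r]}$ are martingale differences in increasing order of $r$. The corresponding errors for $Y$ are martingale differences in decreasing order. By Lemma 11(ii), all have second moment at most $C$, uniformly in $n$. By Doob's inequality, their largest partial sum has second moment at most $Ck/n$. Oscillations within blocks are $o_{\mathbb P}(\sqrt k)$ for fixed $n$.

Apply Donsker's theorem to the i.i.d. pairs. Then let $n\to\infty$ along a subsequence on which $\varrho_n$ converges, say to $\varrho$. The normalized approximation error is $O(n^{-1/2})$ in $L^2$, so the limits may be exchanged (Billingsley, 1999, Theorem 3.2). With $\mu=\mu_a(\sigma)$, we obtain
$$\frac{\big(X_{\lfloor ku\rfloor}-ku\mu,\ Y_{\lfloor ku\rfloor}-ku\mu\big)_{0\le u\le1}}{s_a\sqrt k}\ \Rightarrow\ (B^+,B^-),$$
a planar Brownian motion with unit variances and correlation $\varrho$. Changing $\sigma$ shifts both walks deterministically, so $\varrho$ does not depend on $\sigma$.

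The normalized walks have bounded fourth moments. Hence $\operatorname{var}(X_k\pm Y_k)/k\to2(1\pm\varrho)s_a^2$. Lemma 12(i) gives $\varrho<1$. The sum $X_k+Y_k$ equals $2\sum_t\log\|W_t\|_F$ plus a function of the matrices $W_t/\|W_t\|_F$, which are independent of the Frobenius norms. This gives $\varrho>-1$.

**Step 3: identification of the limit.** Put $\Delta=B^--B^+$. By (E.1) and the continuous mapping theorem, the first limit in the theorem is
$$B_1^++\max_u\Delta_u=\tfrac12(B_1^++B_1^-)+\tfrac12\big(2\max_u\Delta_u-\Delta_1\big).$$
The motions $B^++B^-$ and $\Delta$ are independent, with variances $2(1+\varrho)$ and $2(1-\varrho)$. Pitman's theorem states that $2\max_{u\le1}B_u-B_1$, for a standard Brownian motion $B$, is distributed as the norm of a standard Gaussian vector in $\mathbb R^3$. This proves the first assertion.

By Lemma 11(ii), $\log\|\nabla F_k(x)\|-X_k$ is tight. The second limit is therefore $\max_u\Delta_u$, and the reflection principle gives its law. ∎

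## F Proof of Proposition 7

In the linear model, write $\mathbb Q(A)=\mathbb E[\|J_\epsilon\|^s;A]$. Its total mass is at most $C$. Lemma 8(ii) therefore settles bounded $m$, including the case $d=2$.

Assume that $m$ is large. Let $t_1\le\dots\le t_{d-1}$ be the layers of $\mathcal I$. Choose $1\le p\le d-2$ with $t_{p+1}-t_p\ge m/d$.

**Step 1: switching one neuron.** For $t_p<t<t_{p+1}$, let $\epsilon^t$ be $\epsilon$ with the sign of $(t,1)$ reversed. For a set $\mathcal B$ of $d$ neurons, define
$$\omega_t(\mathcal B)=\operatorname{sign}\Big[\det(\ell_\nu^\epsilon)_{\nu\in\mathcal B}\ \det(\ell_\nu^{\epsilon^t})_{\nu\in\mathcal B}\Big].$$
The switch adds a multiple of $\ell^\epsilon_{(t,1)}$ to each later form. Hence $\omega_t(\mathcal B)=1$ whenever $(t,1)\in\mathcal B$.

Call $t$ a *fold* if $\omega_t(\mathcal I\cup\{\nu\})=-1$ for all $\nu\notin\mathcal I\cup\{(t,1)\}$. To interpret this, let $x,x'$ span the kernels of the $\mathcal I$-forms of $\epsilon$ and $\epsilon^t$. Up to a sign independent of $\nu$,
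$$\omega_t(\mathcal I\cup\{\nu\})=\operatorname{sign}\big[\ell_\nu^\epsilon(x)\,\ell_\nu^{\epsilon^t}(x')\big].\tag{F.1}$$
So $t$ is a fold exactly when $x'$ can be oriented to make the two sign vectors differ only at $(t,1)$. In that case, if $(\epsilon,\mathcal I)$ is a vertex, then so is $(\epsilon^t,\mathcal I)$.

Call $t$ *improving* if $|(J_{\epsilon^t})_{\alpha\beta}|>|(J_\epsilon)_{\alpha\beta}|$. A vertex of an optimal pattern has no improving fold. Both properties are invariant in the sense of Lemma 8. By part (ii) of that lemma, it suffices to prove
$$\mathbb Q(\text{no improving fold})\le Ce^{-m^c}.\tag{F.2}$$

**Step 2: localization.** Let $n\le\sqrt m$ be a large integer, chosen below. Place at least $m/(6dn)$ disjoint windows $[t-2n,t+2n]$ strictly between $t_p$ and $t_{p+1}$. For each center $t$, set
$$\mathcal I_t=\{(t-2n,i):i\le p\}\cup\{(t+2n,i):i\le d-1-p\}.$$
Let $E_t$ be the event that both of the following hold:

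- $\omega_t(\mathcal I_t\cup\{\nu\})=-1$ for all $\nu\ne(t,1)$ in layers $t-n,\dots,t+n$.
- The switch strictly increases $|(P_{t-n,t+n})_{11}|$.

This event depends only on the weights and signs in the window. Indeed, the earlier layers contribute only the factor $(\det P_{0,t-2n})^2$ to the products of determinants. We claim that
$$\mathbb Q(E_t\text{ holds but }t\text{ is not an improving fold})\le Cme^{-cn}.\tag{F.3}$$

We use the following comparison. Suppose two $d$-sets $\mathcal B,\mathcal B'$ have no neuron strictly between layers $i$ and $j$, and have neurons on both sides. Suppose also that either $t\ge j$ and the sets agree in layers $\ge j$, or $t\le i$ and they agree in layers $\le i$. Then
$$\mathbb Q\big(\omega_t(\mathcal B)\ne\omega_t(\mathcal B')\big)\le Ce^{-c(j-i)}.\tag{F.4}$$

To prove this, let $q$ be their common number of neurons in layers $\ge j$. Laplace expansion writes each of the four determinants as $\langle\xi,(\Lambda^qP_{i,j})\eta\rangle$. Here $\xi$ is the wedge of the later forms, expressed in terms of $z^{(j)}$. The vector $\eta$ is the image under $\Lambda^q(D_iP_{0,i})$ of the Hodge dual of the wedge of the earlier forms. Both are nonzero, decomposable and independent of $P_{i,j}$. One is unaffected by the switch, and the other is unaffected by the choice between $\mathcal B$ and $\mathcal B'$. So Lemma 10, (A.1) and (A.3) give (F.4).

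Apply (F.4) to three classes of neurons $\nu\notin\mathcal I\cup\{(t,1)\}$.

1. If $\nu$ is within $n$ layers of $t$, compare $\mathcal I\cup\{\nu\}$ with $\mathcal I_t\cup\{\nu\}$ in two moves. Use the blocks $P_{t-2n,t-n}$ and $P_{t+n,t+2n}$.
2. If the layer of $\nu$ is in $[t_1-m,t-n)$, replace $\nu$ by $(t-n,1)$, using $P_{t-n,t}$. If it is in $(t+n,t_{d-1}+m]$, replace $\nu$ by $(t+n,1)$, using $P_{t,t+n}$.
3. If $\nu$ is in layer $r<t_1-m$, replace it by $(r+1,1)$, using $P_{r+1,t_1}$. If $r>t_{d-1}+m$, replace it by $(r-1,1)$, using $P_{t_{d-1},r-1}$.

The first two classes require $O(m)$ comparisons, each with error $Ce^{-cn}$. The errors in the third class sum to at most $Ce^{-cm}$, uniformly in $k$. If no comparison fails, $E_t$ implies that $t$ is a fold.

Finally, let $D_t'$ be the switched matrix. Improvement is determined by the sign of the product of the two numbers
$$(J_{\epsilon^t}\pm J_\epsilon)_{\alpha\beta}=\xi^TP_{t,t+n}(D_t'\pm D_t)P_{t-n,t}\,\eta,$$
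where $\xi,\eta$ come from the outer layers. Two applications of Lemma 10 with $q=1$ replace $\xi$ and $\eta$ by $e_1$, with $\mathbb Q$-error $Ce^{-cn}$. This proves (F.3).

**Step 3: each window has a polynomial chance of success.** Let $J_t^{\rm win}$ be the product of the matrices $D_rW_r$ over the window. We claim that, for large $n$ and every unit $v$,
$$\mathbb E\big[\|J^{\rm win}_tv\|^s;E_t\big]\ge n^{-C_0}.\tag{F.5}$$

Let $U$ be the space of pre-activations at layer $t$ whose backward linear evolution vanishes on the left part of $\mathcal I_t$. Let $V$ be the space of post-activations at layer $t$ whose forward linear evolution vanishes on the right part. Their dimensions are $d-p$ and $p+1$, both at least two.

The neurons of the preceding $n$ layers give $nd$ nonzero forms on $U$. Those of the following $n$ layers give $nd$ nonzero forms on $V$. A uniform unit vector is within $n^{-2}$ of a given hyperplane with probability $O(n^{-2})$. So there are unit vectors $y^-\in U$ and $y^+\in V$ at distance at least $n^{-2}$ from all the respective kernels.

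Replace $W_t$ by $O_-W_t$ and $W_{t+1}$ by $W_{t+1}O_+^T$, with independent Haar orthogonal matrices $O_\pm$. This preserves the law of the weights. It moves $(U,y^-)$ and $(V,y^+)$, together with their forms, by $O_-$ and $O_+$. Condition on the original weights and on all signs outside layer $t$.

We now construct a favorable position. Let $\delta=n^{-3}$ and $y=(0,1,\dots,1)^T/\sqrt{d-1}$. Choose a unit vector $w\perp e_1,y$. Split the orthogonal complement of these three vectors as $A\oplus A'$, with dimensions $d-p-2$ and $p-1$. Put
$$z_\pm=y\pm\delta(e_1+w),$$
$$U_*=\operatorname{span}(y,\,e_1+w)\oplus A,\qquad V_*=\operatorname{span}\big(z_+,\,\tfrac{1+a}2e_1+w\big)\oplus A'.$$
Let $D_+=I$ and $D_-=\operatorname{diag}(a,1,\dots,1)$. Then $z_\pm\in U_*$ and $D_\pm z_\pm\in V_*$, because
$$D_-z_-=z_+-2\delta\big(\tfrac{1+a}2e_1+w\big).$$
Since $\frac{1+a}2\notin\{a,1\}$, we have $D_\pm U_*+V_*=\mathbb R^d$, even at $\delta=0$. The two lines $U_*\cap D_\pm^{-1}V_*$ therefore depend in a Lipschitz way on small perturbations of the subspaces, uniformly for small $\delta$.

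Choose orthogonal maps taking $(U,y^-)$ to $(U_*,y)$ and $(V,y^+)$ to $(V_*,z_+/\|z_+\|)$. The event that $O_-$ and $O_+$ are within $c\delta$ of these maps has probability $\pi_n\ge c\delta^{d(d-1)}$. On this event, the lines $O_-U\cap D_\pm^{-1}O_+V$ contain vectors $\tilde z_\pm$ within $\delta/2$ of $z_\pm$. These vectors have three properties:

- Their first coordinates have opposite signs, and all their other coordinates are positive.
- Both are within $C\delta<n^{-2}$ of $O_-y^-$. So they give the same signs in the preceding $n$ layers.
- Both images $D_\pm\tilde z_\pm$ are within $C\delta$ of $O_+y^+$. So they give the same signs in the following $n$ layers.

By (F.1), applied to $\mathcal I_t$, the first condition of $E_t$ holds whenever $D_t\in\{D_+,D_-\}$. The two corresponding values of $|(P_{t-n,t+n})_{11}|$ are almost surely different. One of these two choices of $D_t$ therefore satisfies the second condition as well. That choice has probability $2^{-d}$.

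It remains to bound the weight. Let $P=P_{t-2n-1,t}$ and $P'=P_{t,t+2n}$ denote the blocks before rotation. Test against the top right singular vector of $P'$, which $O_+$ makes uniform. Except on an event of probability $C\tau$, both choices of $D_t$ give
$$\|J_t^{\rm win}v\|\ge a^2\tau\,\|P'\|\,\|Pv\| .$$
Choose $\tau$ so that $C\tau=\pi_n/2$, and use (A.3). The left side of (F.5) is at least $c\pi_n^{1+s}$, which proves the claim.

**Step 4: conclusion.** Bound $\|J_\epsilon\|^s$ by $C\sum_i\|J_\epsilon e_i\|^s$. Integrate the layers from last to first, using (F.5) in each window and (A.2) throughout. This gives
$$\mathbb Q(\text{no }E_t\text{ holds})\le C(1-n^{-C_0})^{m/(6dn)}.$$
Together with (F.3), the left side of (F.2) is at most
$$C\exp(-cm/n^{C_0+1})+Cm^2e^{-cn}.$$
Taking $n=\lfloor m^{1/(2C_0+2)}\rfloor$ proves (F.2). ∎

## G Supporting Lemmas

Call a function $\Psi(\epsilon,W)\ge0$ *invariant* if, for fixed $\epsilon$, it is unchanged by every substitution $W_t\mapsto\Sigma_tW_t\Sigma_{t-1}$. Here the $\Sigma_t$ are diagonal sign matrices and $\Sigma_0=I$.

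**Lemma 8. (Sign flips)** *Let $\Psi$ be invariant. With the right sides computed in the linear model:*

*(i) $\mathbb E\sum_{\epsilon\text{ realized}}\Psi=\mathbb E[\mathcal N\Psi]$, where $\mathcal N$ is the number of vectors in $\{\pm1\}^{kd}$ that occur as the signs of $(\ell_\nu^\epsilon(x))_\nu$.*

*(ii) If $a>0$ and $|\mathcal I|=d-1$, then $\mathbb E\sum_{\epsilon:\,(\epsilon,\mathcal I)\text{ a vertex}}\Psi=2^d\,\mathbb E\Psi$.*

*(iii) If $a>0$ and $x\ne0$ is fixed, then $\mathbb E\sum_{\epsilon:\,x\in R_\epsilon}\Psi=\mathbb E\Psi$.*

*Proof.* Fix $\epsilon$. Each substitution preserves the law of the weights and multiplies $\ell^\epsilon_{(t,i)}$ by $(\Sigma_t)_{ii}$. Average over the $2^{kd}$ substitutions. The number for which the stated condition holds is $\mathcal N$ in (i) and $1$ in (iii). In (ii) it is $2\cdot2^{d-1}$, since the kernel line has two orientations and the signs on $\mathcal I$ are free. Now sum over $\epsilon$. ∎

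In the next two lemmas, $a>0$ and $s\ge0$, with $\sigma=\bar\sigma_a(s,d)$ if $s>0$. The matrix $P=P_{0,n}$ is taken in the linear model and has singular values $\lambda_1\ge\dots\ge\lambda_d$.

**Lemma 9. (Weighted singular value gaps)** *For $1\le q<d$,*
$$\mathbb E\big[\|P\|^s;\ \lambda_{q+1}>e^{-cn}\lambda_q\big]\le Ce^{-cn}.$$

*Proof.* We may replace $P$ by $J=D_nP$, since this changes the singular values by bounded factors. Let $r_q$ be the distance from $Je_q$ to the span of the preceding columns. The factors $D_tW_t$ are i.i.d. and right orthogonally invariant. Successive QR decompositions therefore express $(\log r_q)_q$ as a sum of $n$ i.i.d. vectors. They remain i.i.d. under the probability measure $r_1^s\,d\mathbb P$.

For $n=1$, let $r_q'$ be the distance from $Je_{q+1}$ to the span of $Je_1,\dots,Je_{q-1}$. Then $r_{q+1}<r'_q$ almost surely. Exchanging columns $q$ and $q+1$ gives $\mathbb E[r_1^s\log(r_q'/r_q)]=0$ for $q\ge2$. For $q=1$ it gives
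$$\mathbb E[r_1^s\log(r_1'/r_1)]=-\tfrac12\,\mathbb E\big[(r_1^s-r_1'^{\,s})\log(r_1/r_1')\big]\le0 .$$
Thus each step of $\log(r_{q+1}/r_q)$ has negative mean under the weighted measure. It also has a small exponential moment, being bounded in absolute value by $\log(\|W_1\|\|W_1^{-1}\|/a)$. Chernoff's inequality yields
$$\mathbb E\big[r_1^s;\ r_{q+1}>e^{-cn}r_q\big]\le e^{-cn}.$$

Given the singular values, the right singular frame is Haar distributed. With conditional probability at least $1/2$, all its leading minors exceed some fixed $c_0>0$ in absolute value. On that event, $c_0\lambda_1\cdots\lambda_j\le r_1\cdots r_j\le\lambda_1\cdots\lambda_j$ for every $j$, and so $c_0\lambda_j\le r_j\le\lambda_j/c_0$. The last display therefore transfers to the singular values, after changing the constants. ∎

**Lemma 10. (Four signs)** *For $1\le q<d$ and nonzero decomposable $\xi_1,\xi_2,\eta_1,\eta_2\in\Lambda^q\mathbb R^d$,*
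$$\mathbb E\Big[\|P\|^s;\ \prod_{i,j\in\{1,2\}}\langle\xi_i,(\Lambda^qP)\eta_j\rangle\le0\Big]\le Ce^{-cn}.$$

*Proof.* Normalize the four vectors. Outside the event in Lemma 9, the matrix $\Lambda^qP/(\lambda_1\cdots\lambda_q)$ is within $e^{-cn}$ of $uv^T$. Here $u,v$ are uniform unit decomposable vectors, independent of the singular values.

The variable $|\langle\xi_i,u\rangle|$ is distributed as the absolute value of a Gaussian $q\times q$ minor, divided by the volume spanned by the $q$ Gaussian columns. That absolute determinant is a product of independent chi variables. By Cauchy–Schwarz, $\mathbb E|\langle\xi_i,u\rangle|^{-1/4}\le C$. The same holds for $\langle v,\eta_j\rangle$.

So, outside an event of exponentially small weight, all four inner products exceed $e^{-cn/2}$ in absolute value. Each factor then has the sign of $\langle\xi_i,u\rangle\langle v,\eta_j\rangle$. The product of these four numbers is a nonzero square. ∎

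**Lemma 11. (Chains forget their starting point)** *Let $0<a<1$. The following hold for either chain, all $y,y'\ne0$ and every unit vector $g$.*

*(i) $K_n(y)^TK_n(y)$ has the law of $J_\epsilon^TJ_\epsilon$ in the linear model of depth $n$. Each step of $\log\|K_n(y)g\|$ is independent of the preceding matrices and distributed as $\log(\sigma\|\phi_a(\zeta)\|)$. At $\sigma=\bar\sigma_a(s,d)$ we have $1\le\mathbb E\|K_n(y)\|^s\le C$. For every $\sigma$,*
$$\mathbb P\big(\|K_n(y)g\|\le\tau\|K_n(y)\|\ \big|\ \|K_n(y)\|\big)\le C\tau.\tag{G.1}$$

*(ii) Uniformly in $n,y,y',g$,*
$$\mathbb P\big(\,\big|\log\|K_n(y')\|-\log\|K_n(y)g\|\big|>r\big)\le Ce^{-cr}.$$

*Proof.* (i) For the forward chain, the equality in law is Lemma 8(iii). The sign substitutions act on $M_t^{-T}$ exactly as on $M_t$, so the same count proves it for the backward chain. The statement about steps is the case $n=1$, applied conditionally. The moment bounds follow from (A.2). Rotation invariance makes the top right singular vector uniform and independent of the norm, which gives (G.1).

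(ii) Let $\theta$ be the angle between two starting points, and $\theta'$ the angle after one step. We first show that, for some $\kappa<1$,
$$\mathbb E\sqrt{\theta'}\le\kappa\sqrt\theta.\tag{G.2}$$

The step is $\phi_b\circ M'$, where $(b,M')$ is $(a,M_1)$ or $(1/a,M_1^{-T})$. In both cases $M'$ has full support and is orthogonally invariant on each side. Consider the stretching factor of the induced map of the sphere, at a fixed point and in a fixed tangent direction. By sign flips, its law is that of the stretching factor of $\tilde DM'$, where $\tilde D$ is diagonal with independent entries uniform on $\{1,b\}$. An invertible linear map sends great circles bijectively onto great circles. By rotation invariance, the mean stretching factor is therefore one. Integrating along an arc gives $\mathbb E\theta'\le\theta$.

The ratio $\theta'/\theta$ extends almost surely to a continuous function of $\theta\in[0,\pi]$. Its square root is bounded in $L^2$, so $\mathbb E\sqrt{\theta'/\theta}$ is continuous. For every $\theta$, the ratio is below one with positive probability. For $\theta<\pi$, take $M'$ close to a rank-one matrix sending both points to the ray of $\mathbf 1$. For $\theta=\pi$, note that $\phi_b(z)$ and $\phi_b(-z)$ do not point in opposite directions when $z$ has mixed signs. Strict Jensen's inequality and compactness prove (G.2).

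A given coordinate separates two vectors at angle $\theta$ with probability $\theta/\pi$ in the next step. By (G.2), the chains from $y$ and $y'$ have the same signs at all steps after $h$, except with probability $C\kappa^h$. On that event the two products have the same factors after step $h$, so
$$\big|\log\|K_n(y')\|-\log\|K_n(y)\|\big|\le\sum_{t\le h}\log\big(\|M_t\|\|M_t^{-1}\|/a\big).$$
The right side is at most $Ch$, except with probability $e^{-h}$. Take $h$ to be a small multiple of $r$ and combine with (G.1). ∎

**Lemma 12. (The two walks differ)** *Let $0<a<1$.*

*(i) $\operatorname{var}(X_k-Y_k)\ge c(k-2)$.*

*(ii) If $s>0$ and $\sigma=\bar\sigma_a(s,d)$, then $\mathbb Ee^{s(X_k+Y_k)/2}\le Ce^{-ck}$.*

*Proof.* Let $M$ be distributed as $W_1$, and put
$$u=\phi_a(Me_1),\qquad z=\phi_{1/a}(M^{-T}e_1),\qquad\gamma=D(z)Me_2 .$$
The backward chain conserves $\langle y_t,K_t^-g\rangle$, which is zero for the reference walk. By rotation invariance, one forward step from any unit vector produces a copy of $u$. Likewise, one backward step from any orthonormal pair produces a copy of $(z,\gamma)$.

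Let $h_0=\log$ and $h_s(r)=r^s$ for $s>0$. For invertible $W$, define
$$G_s^+(W)=\mathbb E\,h_s\big(\|\phi_a(Wu)\|\big),\qquad G_s^-(W)=\mathbb E\,h_s\big(\|D(W^{-1}z)W^T\gamma\|\big).$$
Both functions are continuous, by dominated convergence. We claim that $G_s^+-G_s^-$ is not constant.

Let $\Pi=\mathbf 1\mathbf 1^T/d$ and $W_\delta^\pm=\pm\Pi+\delta(I-\Pi)$. Almost surely, $\Pi\gamma\ne0$ and $(I-\Pi)z$ has no zero coordinate. As $\delta\downarrow0$, both vectors $(W_\delta^\pm)^{-1}z$ eventually have the signs of $(I-\Pi)z$. Consequently,
$$G_s^-(W_\delta^+)-G_s^-(W_\delta^-)\to0,\qquad G_s^+(W_\delta^+)-G_s^+(W_\delta^-)\to\mathbb E\,\psi(\mathbf 1^Tu),$$
where
$$\psi(r)=h_s\big(|\phi_a(r)|/\sqrt d\big)-h_s\big(|\phi_a(-r)|/\sqrt d\big).$$
For $s>0$, the integrands are dominated by $\|\gamma\|^s$ and $\|u\|^s$. For $s=0$, the differences are bounded by $\log(1/a)$, because $\|W_\delta^+v\|=\|W_\delta^-v\|$.

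The function $\psi$ is odd, nondecreasing and positive on $(0,\infty)$. Moreover,
$$\mathbf 1^T\phi_a(v)+\mathbf 1^T\phi_a(-v)=(1-a)\|v\|_1>0\qquad(v\ne0),$$
and both terms are positive near any nonzero $v$ with $\mathbf 1^Tv=0$. Pairing $Me_1$ with $-Me_1$ gives $\mathbb E\psi(\mathbf 1^Tu)>0$. This proves the claim.

(i) Each step of either walk, other than step $t$, is independent of $W_t$. For $1<t<k$, therefore,
$$\mathbb E[X_k-Y_k\mid W_t]=G_0^+(W_t)-G_0^-(W_t)+\text{constant}.$$
These conditional expectations are independent and have the same positive variance. By Bessel's inequality, the sum of their variances is at most $\operatorname{var}(X_k-Y_k)$.

(ii) Both $e^{sX_k}d\mathbb P$ and $e^{sY_k}d\mathbb P$ are probability measures. Fix $1<t<k$. Under the first, the conditional law of $W_t$ given $W_1,\dots,W_{t-2}$ has density $G_s^+$ with respect to the Gaussian law. Under the second, its conditional law given $W_{t+2},\dots,W_k$ has density $G_s^-$.

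So the matrices with even index below $k$ are i.i.d. under each measure, with these two distinct densities. Apply Cauchy–Schwarz conditionally on those matrices:
$$\mathbb Ee^{s(X_k+Y_k)/2}\le\Big(\mathbb E\sqrt{G_s^+(W_1)\,G_s^-(W_1)}\Big)^{\lfloor(k-1)/2\rfloor}.$$
The base is strictly less than one, because the densities differ on an open set. ∎
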